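\documentclass[journal,12pt,onecolumn,draftclsnofoot,romanappendices]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite,enumerate,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}

\DeclareMathOperator{\Span}{span}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\uni}{\mathrm{U}}
\newcommand{\con}{\mathrm{C}}
\newcommand{\rec}{\mathrm{R}}

\begin{document}

\title{Concavity of Expected Rank Functions in Batched Network Coding:
Which Recoders and Which Loss Patterns?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive recoding chooses how many packets of a batch to transmit according to the rank of the batch.
Its theory rests on a theorem of Yin et al.: the expected rank at the next node is concave in the number of transmitted packets if the packets are independent uniform linear combinations and the loss pattern is stationary.
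They asked whether concavity survives under systematic recoding, and which other loss patterns guarantee it.
In this paper, we extend the theorem and answer both questions.
For every finite field, we give a systematic recoder whose expected rank is concave under all stationary loss patterns, and which stochastically dominates both uniform and conventional systematic recoding at the same cost per coded packet.
Up to scaling of packets, it is the only systematic recoder with this concavity among those whose coded packets, given the past, avoid every subspace at least as often as a uniform packet does.
In particular, conventional systematic recoding can violate concavity for every field and every positive rank.
We determine the stationary two-state Markov channels on which it is concave for all ranks, and show that under stationary loss the worst-case gap of the greedy algorithm for it lies between $1/q$ and $1/(q-1)$, where $q$ is the field size.
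For uniform recoding, we replace stationarity by a condition that is necessary and sufficient for concavity at all ranks and field sizes.
\end{abstract}

\section{Introduction}

Random linear network coding \cite{ho} protects a multi-hop transmission against packet loss by letting the relays mix packets, but mixing a whole file is expensive.
\emph{Batched network coding}, of which BATS codes \cite{bats} are an example, confines the mixing to small groups of packets called \emph{batches}.
The operation at a relay is called \emph{recoding}.
The information left in a batch is measured by its \emph{rank}, the number of linearly independent packets in it.

Batches reach a relay with different ranks, so it pays to send different numbers of packets for them.
This is \emph{adaptive recoding} \cite{scheduling,adaptive}.
Yin, Tang, Ng, Yang, Wang and Zhou \cite{uni} built a general theory of it around the \emph{expected rank function} $E_r(t)$, the mean rank at the next node when $t$ packets are sent for a batch of rank $r$.
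Their Theorem~1 says that $E_r(t)$ is concave in $t$ when the loss pattern is stationary and the packets are independent uniform linear combinations.
From concavity they deduce that a greedy algorithm finds an optimal policy which uses almost no randomness.

A relay can save computation by first forwarding the linearly independent packets that it has received.
This is \emph{systematic recoding} \cite{action}, and conventionally the forwarded packets are followed by uniform combinations.
The concluding section of \cite{uni} asks whether systematic recoding preserves concavity, which loss patterns beyond the stationary ones guarantee concavity, and how much the algorithms lose without it.
To our knowledge these questions have remained open.
The closest results are the following.
\begin{itemize}
\item Concave expected rank functions are used in blockwise recoding \cite{bar} and in relaying with overhearing \cite{overhear}.
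In \cite{bar}, systematic recoding is handled by a large-field approximation, under which it cannot be told apart from uniform recoding.
\item Conventional systematic coding is known to have a higher decoding probability than uniform coding \cite{jones,ct}.
These comparisons do not concern concavity.
\item Codes in which any $r$ consecutive symbols determine the $r$ message symbols are classical in burst erasure correction.
Cyclic codes have this property, and Hollmann and Tolhuizen \cite{ht} construct such codes for all parameters over every finite field.
\end{itemize}

In this paper, we first extend the concavity theorem from the uniform recoder to all \emph{shift-invariant} recoders (Theorem~\ref{thm:shift}).
This class contains a systematic recoder, which we call the \emph{recursive recoder}.
It forms each new packet from the last $r$ packets sent, with a nonzero coefficient on the oldest one.
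On every loss pattern, the rank it delivers is stochastically at least that of conventional systematic recoding and of uniform recoding.
Our main result, Theorem~\ref{thm:main}, includes a converse.
Call a systematic recoder \emph{safe} if each coded packet, given the past, is at least as likely as a uniform packet to lie outside any given subspace.
A safe systematic recoder is concave under all stationary loss patterns if and only if it is the recursive recoder, up to scaling of packets.

Conventional systematic recoding is safe, so it does not preserve concavity.
We show that it is still concave under a stationary loss pattern whose past changes the probability of future events by a factor of at most the field size $q$, and that this factor is best possible.
For stationary two-state Markov chains we find the exact condition (Theorem~\ref{thm:conv}).
Over all stationary loss patterns, the worst-case loss of the greedy algorithm for this recoder is between $1/q$ and $1/(q-1)$ per batch (Theorem~\ref{thm:gap}).

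Finally, for uniform recoding we characterize the loss patterns that give concavity for all ranks and fields (Theorem~\ref{thm:loss}).
For a Gilbert-Elliott channel \cite{gilbert,elliott} with an arbitrary initial distribution, the condition reduces to a non-increasing reception probability.

Section~\ref{sec:model} sets up the model and introduces the recursive recoder.
Sections~\ref{sec:stat}, \ref{sec:conv} and \ref{sec:nonstat} treat the main theorem, conventional systematic recoding and non-stationary loss respectively.
Section~\ref{sec:end} concludes the paper, and the longer proofs are in the appendices.

\section{Adaptive Recoding with General Recoders} \label{sec:model}

In this section, we describe the model of \cite{uni}, leaving the way in which packets are generated open to design.

\subsection{Recoders and Loss Patterns}

Fix a finite field $\F$ and write $\theta := 1/q$.
Consider a batch of rank $r \ge 1$ at a node.
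We choose $r$ linearly independent received packets of the batch and identify them with the standard basis $\be_1,\ldots,\be_r$ of $\F^r$.

The \emph{loss pattern} of the outgoing link is a binary process $\{Z_t\}_{t\ge1}$, where $Z_t=1$ means that the $t$-th packet of the batch arrives.
Let $N_t := Z_1+\cdots+Z_t$.
For $0\le a<1$ and $0<b\le 1$, the \emph{Markov pattern with parameters $(a,b)$} is the stationary Markov chain with
\[
\Pr(Z_{t+1}=1\mid Z_t=1)=a, \qquad \Pr(Z_{t+1}=1\mid Z_t=0)=b .
\]
Its loss bursts have mean length $1/b$.

\begin{definition}[Recoder]
A \emph{recoder} for rank $r$ is a random sequence $\bv_1,\bv_2,\ldots$ in $\F^r$, independent of the loss pattern.
It is \emph{systematic} if $\bv_i=\be_i$ for $1\le i\le r$.
\end{definition}

In the \emph{uniform recoder}, which is the one studied in \cite{uni}, all $\bv_t$ are independent and uniform.
In the \emph{conventional systematic recoder}, the $\bv_t$ with $t>r$ are independent and uniform.
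For any recoder, define
\[
W_t := \Span(Z_1\bv_1,\ldots,Z_t\bv_t), \qquad X_t := \dim W_t,
\]
and let $E_r(t):=\Ex[X_t]$ and $\Delta_{r,t}:=E_r(t+1)-E_r(t)$.
We put $E_0(t)=0$.
Clearly $E_r(0)=0$ and $\Delta_{r,t}\ge0$.
The function $E_r$ is \emph{concave} if $\Delta_{r,t}$ is non-increasing in $t$.

The next node may hold any subspace of the batch, for instance through overhearing.
We are interested in recoders whose coded packets are as useful as uniform ones whatever this subspace is.

\begin{definition}[Safe Recoder]
A systematic recoder is \emph{safe} if, for every $t\ge r$ and every subspace $W$ of $\F^r$, almost surely
\begin{equation} \label{eq:safe}
\Pr(\bv_{t+1}\in W\mid \bv_1,\ldots,\bv_t)\le q^{\dim W-r}.
\end{equation}
\end{definition}

The conventional systematic recoder satisfies \eqref{eq:safe} with equality.

\subsection{Recoding Number Optimization} \label{sec:opt}

Let $h_r$, $0\le r\le M$, be the probability that a batch has rank $r$, and fix a recoder for each rank.
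The node sends $t$ packets for a batch of rank $r$ with probability $\alpha_{t|r}$, and has a budget of $t_{\text{avg}}>0$ packets per batch.
The problem is
\begin{equation} \tag{P} \label{eq:P}
\max_{\alpha}\ \sum_{r=0}^M h_r\sum_{t=0}^\infty \alpha_{t|r}E_r(t)
\quad\text{s.t.}\quad
\sum_{r=0}^M h_r\sum_{t=0}^\infty t\,\alpha_{t|r}=t_{\text{avg}},
\end{equation}
where each $\alpha_{\cdot|r}$ is a probability distribution.
A real number $t_r\ge0$ stands for the distribution on $\{\lfloor t_r\rfloor,\lfloor t_r\rfloor+1\}$ with mean $t_r$, and $E_r$ is interpolated linearly to match.
An optimal solution of this form with at most one non-integer $t_r$ is an \emph{almost deterministic solution (ADS)}.

The \emph{greedy algorithm} is \cite[Algorithm~1]{uni}, started from $t_r=0$ and run on the ranks with $h_r>0$.
It repeatedly selects a rank with the largest slope $\Delta_{r,t_r}$ and increases $t_r$ by one, or by the smaller amount that uses up the budget.
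We quote one result from \cite[Theorems~4, 7 and 9]{uni}:
\emph{if every $E_r$ is non-decreasing and concave, then the greedy algorithm returns an ADS of \eqref{eq:P}.}

\subsection{Recursive Systematic Recoding}

\begin{definition}[Recursive Recoder]
The \emph{recursive recoder} is the systematic recoder given by
\begin{equation} \label{eq:rec}
\bv_{t+1}=\sum_{j=1}^r c_{t,j}\,\bv_{t+1-j}, \qquad t\ge r,
\end{equation}
where the coefficients are independent, $c_{t,r}$ is uniform on $\F\setminus\{0\}$, and the other $c_{t,j}$ are uniform on $\F$.
\end{definition}

Each coded packet is one linear combination of $r$ stored packets, and it replaces the oldest of them.
The storage and the arithmetic per packet are thus those of conventional systematic recoding.
We mark the uniform, conventional systematic and recursive recoders by the superscripts $\uni$, $\con$ and $\rec$.

A small example shows what is at stake.
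Take $q=2$, $h_1=1$, $t_{\text{avg}}=2$ and the Markov pattern with $(a,b)=(0.9,0.3)$.
Then
\[
E_1^\con(1)=0.75, \qquad E_1^\con(2)=0.7875, \qquad E_1^\con(3)=0.830625 .
\]
Sending one or three packets with equal probability gives $0.7903125$, which is better than sending two.
So $E_1^\con$ is not concave and \eqref{eq:P} has no ADS.
The recursive recoder achieves $E_1^\rec(2)=0.825$ with a fixed number of packets.
For $r=1$ it only avoids the zero packet.
Theorem~\ref{thm:main} shows that for larger ranks a safe recoder has to avoid an entire hyperplane.

\section{Expected Rank Functions under Stationary Loss} \label{sec:stat}

In this section, we extend the concavity theorem to a class of recoders and then find all safe systematic recoders for which its conclusion holds.

\subsection{Concavity for Shift-Invariant Recoders}

For a finite set $S$ of positive integers, let $\rho(S):=\Ex[\dim\Span(\bv_i\colon i\in S)]$.

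\begin{definition}[Shift Invariance]
A recoder is \emph{shift-invariant} if $\rho(S+1)=\rho(S)$ for every finite $S$.
\end{definition}

The next proof discards the first packet and shifts time.
The same device is used in \cite{uni}, and in the standard proof that the conditional entropies of a stationary source decrease \cite[Ch.~4]{cover}.
Let $W'_t:=\Span(Z_2\bv_2,\ldots,Z_t\bv_t)$, with $W'_1=\{\mathbf 0\}$.

\begin{theorem} \label{thm:shift}
If the loss pattern is stationary and the recoder is shift-invariant, then $E_r$ is concave.
More precisely, for every $c\ge1$,
\begin{equation} \label{eq:second}
\Delta_{r,c-1}-\Delta_{r,c}=\Pr(Z_{c+1}\bv_{c+1}\in W_c\setminus W'_c).
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $S\subseteq\{1,\ldots,t\}$, let $P(S)$ be the probability that $S$ is the set of received slots among $1,\ldots,t$.
By stationarity, $P(S)$ is also the probability that $S+1$ is the set of received slots among $2,\ldots,t+1$.
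Hence
\[
\Ex[\dim W'_{t+1}]=\sum_S P(S)\rho(S+1)=\sum_S P(S)\rho(S)=E_r(t).
\]
It follows that $\Delta_{r,c-1}=\Pr(Z_{c+1}\bv_{c+1}\notin W'_c)$.
Since $\Delta_{r,c}=\Pr(Z_{c+1}\bv_{c+1}\notin W_c)$ and $W'_c\subseteq W_c$, we obtain \eqref{eq:second}.
\end{IEEEproof}

The uniform recoder is shift-invariant, and Theorem~\ref{thm:shift} then gives \cite[Theorem~1]{uni} together with its strictness conditions.
Indeed, the event in \eqref{eq:second} requires $Z_1=Z_{c+1}=1$, and it occurs if moreover $\bv_1=\bv_{c+1}\ne\mathbf 0$ and $\bv_2=\cdots=\bv_c=\mathbf 0$.
So the concavity at $c$ is strict exactly when $\Pr(Z_1=Z_{c+1}=1)>0$.
As $q\to\infty$ the vectors are in general position with probability tending to one, and \eqref{eq:second} tends to $\Pr(Z_1=Z_{c+1}=1,\ Z_2+\cdots+Z_c=r-1)$.

\subsection{Characterization of Concave Systematic Recoding}

We first compare ranks.
The second inequality below is close to the comparisons of decoding probabilities in \cite{jones,ct}.

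\begin{lemma} \label{lem:dom}
For every safe systematic recoder, every loss pattern and all $t,k$,
\[
\Pr(X_t\ge k)\ \ge\ \Pr(X^\con_t\ge k)\ \ge\ \Pr(X^\uni_t\ge k).
\]
\end{lemma}

\begin{IEEEproof}
By conditioning, we may take the loss pattern to be deterministic.
For $t\le r$ we have $X_t=X_t^\con=N_t\ge X^\uni_t$.
Let $t\ge r$.
A lost packet changes nothing.
If $Z_{t+1}=1$ and $1\le k\le r$, then \eqref{eq:safe} applied to $W_t$ gives
\begin{align*}
\Pr(X_{t+1}\ge k)&\ge \Pr(X_t\ge k)+(1-q^{k-1-r})\Pr(X_t=k-1)\\
&=q^{k-1-r}\Pr(X_t\ge k)+(1-q^{k-1-r})\Pr(X_t\ge k-1),
\end{align*}
with equality for $X^\con$ and $X^\uni$.
Both weights are non-negative, so induction on $t$ completes the proof.
\end{IEEEproof}

The following theorem is the main result of this paper.

\begin{theorem} \label{thm:main}
Fix any finite field $\F$ and any rank $r\ge1$.
The recursive recoder is safe and shift-invariant.
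Moreover, the following are equivalent for a safe systematic recoder:
\begin{enumerate}[i)]
\item $E_r$ is concave for every stationary loss pattern;
\item $E_r$ is concave for every Markov pattern with parameters $(1-\epsilon,\epsilon)$, $0<\epsilon<1/2$;
\item the sequence $\Span(\bv_1),\Span(\bv_2),\ldots$ has the same law as under the recursive recoder.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The substance of the converse is that concavity on slowly switching channels forces every $r$ consecutive packets to be linearly independent.
Safety then leaves a single choice for the line spanned by the next packet, namely a uniform one among those allowed.
Some assumption such as safety is needed, since repeating $\be_1,\ldots,\be_r$ cyclically is also systematic and shift-invariant.

\begin{corollary} \label{cor:ads}
For every loss pattern, $E^\rec_r(t)\ge E^\con_r(t)\ge E^\uni_r(t)$.
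The first inequality is strict if $t>r\ge1$ and, with positive probability, exactly the last $r$ of the first $t$ packets are received.
If the loss pattern is stationary, the greedy algorithm returns an ADS for the recursive recoder, and its value is at least that of every feasible solution of \eqref{eq:P} for the other two recoders.
\end{corollary}

\begin{IEEEproof}
The inequalities hold for each realization of the loss pattern by Lemma~\ref{lem:dom} and Theorem~\ref{thm:main}.
When exactly the last $r$ packets are received, the recursive recoder delivers a basis (see Appendix~\ref{app:main}), whereas the conventional one has $\bv_t=\mathbf 0$ with positive probability.
The last claim follows from Theorem~\ref{thm:main} and the result quoted in Section~\ref{sec:opt}.
\end{IEEEproof}

\subsection{Evaluation for the Recursive Recoder}

The greedy algorithm needs the values of $E^\rec_r$.
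They can be computed by following pivot positions, in the way Knutson \cite[Proposition~1]{knutson} does for independent uniform columns.
Put $\bv_{i-r}:=\be_i$ for $1\le i\le r$, and for $t\ge0$ let
\[
J_t:=\{j\in\{1,\ldots,r\}\colon \bv_{t+1-j}\notin W_t+\Span(\bv_{t+2-j},\ldots,\bv_t)\}.
\]

\begin{lemma} \label{lem:chain}
For the recursive recoder, $J_0=\{1,\ldots,r\}$ and $X_t=r-|J_t|$.
Given the loss pattern, $\{J_t\}$ is a Markov chain whose step from $J_t=\{j_1<\cdots<j_d\}$ is as follows.
\begin{enumerate}[i)]
\item If $r\in J_t$, set $m=d$. Otherwise draw $m\in\{0,\ldots,d\}$ with $\Pr(m\le i)=q^{i-d}$.
\item Delete $j_m$ if $m\ge1$, and add one to every remaining element.
\item Insert the element $1$ if $m\ge1$ and $Z_{t+1}=0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:chain}.
\end{IEEEproof}

For a hidden Markov loss pattern with $n$ states, the forward recursion on the channel state and $J_t$ thus gives $E_r^\rec(1),\ldots,E^\rec_r(T)$ in $\mathcal O(Tn^2r2^r)$ arithmetic operations.

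\section{Conventional Systematic Recoding} \label{sec:conv}

The conventional systematic recoder is safe and violates condition iii) of Theorem~\ref{thm:main}.
Hence, for every $q$ and every $r\ge1$, some Markov pattern makes $E_r^\con$ non-concave.
In this section, we find out how much channel memory this takes and how much it costs.

\subsection{Formulation}

Let $\phi(\ell,j)$ be the probability that the last of $j+1$ independent uniform vectors in $\F^\ell$ lies outside the span of the others.
Thus $\phi(0,j)=0$ and $\phi(\ell,0)=1-\theta^\ell$.
Define $D(\ell,j):=\phi(\ell,j)-\phi(\ell-1,j)$ for $\ell\ge1$, and $D(0,j):=0$.

\begin{lemma} \label{lem:D}
For $\ell\ge1$ and $j\ge0$, we have $D(\ell,j+1)\ge\theta D(\ell,j)\ge0$ and
\begin{equation} \label{eq:phi}
\phi(\ell,j+1)=\phi(\ell-1,j)+\theta^\ell D(\ell,j).
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
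\end{IEEEproof}

In particular, $\phi(r+1,j+1)\ge\phi(r,j)$.
This comparison is left undecided for finite $q$ in \cite{uni}, and it shows that the inequality assumed in Theorem~3 of that paper always holds.

\begin{lemma} \label{lem:id}
Let the loss pattern be stationary and let $t\ge r\ge1$.
Put $L:=r+1-N_{r+1}$ and $K:=N_{t+1}-N_{r+1}$.
Then
\begin{equation} \label{eq:id}
\Delta^\con_{r,t}-\Delta^\con_{r,t+1}=\Ex\big[(Z_1-\theta^LZ_{r+1})\,D(L,K)\,Z_{t+2}\big],
\end{equation}
and for every $\ell$,
\begin{equation} \label{eq:cross}
\Pr(Z_1=1,\,L=\ell)=\Pr(Z_{r+1}=1,\,L=\ell).
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

\subsection{Threshold for the Concavity}

\begin{definition}[Memory Ratio]
A loss pattern has \emph{memory ratio at most $\kappa$} if $\Pr(F\mid A)\le\kappa\Pr(F\mid A')$ for every $n$, all events $A,A'$ of positive probability determined by $Z_1,\ldots,Z_n$, and all events $F$ determined by $Z_{n+1},Z_{n+2},\ldots$.
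\end{definition}

Independent loss has memory ratio at most $1$.
A hidden Markov pattern has memory ratio at most $\kappa$ if its transition matrix satisfies $P_{ik}\le\kappa P_{jk}$ for all $i,j,k$, as one sees by conditioning on the states at times $n$ and $n+1$.

\begin{theorem} \label{thm:conv}
Fix any finite field $\F$.
\begin{enumerate}[a)]
\item If the loss pattern is stationary with memory ratio at most $q$, then $E^\con_r$ is concave for all $r$.
This is false if the bound $q$ is replaced by any larger number.
\item For the Markov pattern with parameters $(a,b)$, the functions $E_r^\con$ are all concave if and only if $E_1^\con$ is concave, and this holds if and only if
\begin{equation} \label{eq:region}
a\le qb \qquad\text{and}\qquad q(b-a)\le(qb-a)(q-qb+a).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

On a bursty channel, i.e., when $a\ge b$, the first inequality in \eqref{eq:region} implies the second.
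Concavity for all ranks then means that the mean burst length is at most $q/a$.
This is a mild requirement for $q=256$ and a severe one for $q=2$.

\subsection{Gap from Optimality}

Without concavity, the greedy algorithm may stop increasing $t_r$ at a small slope that is followed by large ones.
The total damage is nevertheless bounded independently of the batch size and the budget.

\begin{theorem} \label{thm:gap}
Let the loss pattern be stationary and let the recoder of each rank be safe and systematic.
Then no feasible solution of \eqref{eq:P} exceeds the value of the greedy solution by more than $1/(q-1)$.
For the conventional systematic recoder and any $g<1/q$, there is an instance with stationary loss and $M=2$ in which a feasible solution exceeds it by more than $g$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\section{Non-Stationary Loss Patterns} \label{sec:nonstat}

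We now return to the uniform recoder and remove the assumption of stationarity.

\subsection{Necessary and Sufficient Condition for the Concavity}

For $k\ge1$ and $t\ge0$, define $\gamma_k(t):=\Pr(Z_{t+1}=1,\ N_t<k)$.
This is the probability that slot $t+1$ carries one of the first $k$ received packets.

\begin{theorem} \label{thm:loss}
For an arbitrary loss pattern, $E^\uni_r$ is concave for all $r$ and all $q$ if and only if $\gamma_k(t)$ is non-increasing in $t$ for every $k\ge1$.
\end{theorem}

\begin{IEEEproof}
The numbers $\phi(r,j)$ are non-increasing in $j$.
They are the increments of an expected rank, so $\sum_j\phi(r,j)\le r$, and hence they tend to zero.
Therefore
\[
\Delta^\uni_{r,t}=\Ex[Z_{t+1}\phi(r,N_t)]=\sum_{k\ge1}\big(\phi(r,k-1)-\phi(r,k)\big)\gamma_k(t)
\]
is a non-negative combination of the $\gamma_k(t)$, which proves sufficiency.
For $j<r$ we have
\begin{equation} \label{eq:philow}
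\phi(r,j)\ge1-\theta^{r-j}.
\end{equation}
Together with $\sum_j\phi(r,j)\le r$, this shows that as $q\to\infty$, $\phi(r,j)$ tends to $1$ for $j<r$ and to $0$ otherwise.
So $\Delta^\uni_{r,t}\to\gamma_r(t)$, which proves necessity.
\end{IEEEproof}

Every stationary pattern meets the condition, because
\begin{equation} \label{eq:gamma}
\gamma_k(t+1)\le\Pr(Z_{t+2}=1,\ Z_2+\cdots+Z_{t+1}<k)=\gamma_k(t).
\end{equation}

In a \emph{Gilbert-Elliott pattern}, a time-homogeneous Markov chain moves between two states $\mathsf G$ and $\mathsf B$.
Given the states, packets arrive independently, with probability $p_{\mathsf G}$ or $p_{\mathsf B}$ according to the current state.
We allow any initial distribution, such as one inferred from feedback.
It is suggested informally in \cite{uni} that concavity may hold for channels that deteriorate over time.
For the two standard models this turns out to be the exact criterion.

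\begin{corollary} \label{cor:ge}
Fix $q$.
Suppose that the $Z_t$ are independent, or that they form a Gilbert-Elliott pattern with an arbitrary initial distribution.
Then $E_r^\uni$ is concave for all $r$ if and only if $\Pr(Z_t=1)$ is non-increasing in $t$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:ge}.
\end{IEEEproof}

\subsection{Examples of Non-Concavity}

Corollary~\ref{cor:ge} does not extend to all loss patterns.
Let the pattern be one of
\[
100\,100\,100\cdots,\qquad 110\,010\,010\cdots,\qquad 001\,001\,001\cdots
\]
with equal probability.
The reception probabilities are $2/3,1/3,1/3,\ldots$, yet $\Delta^\uni_{1,1}=\theta(1-\theta)/3$ is smaller than $\Delta^\uni_{1,2}=(1-\theta)/3$.

Theorem~\ref{thm:loss} does not extend to the recursive recoder.
Let $r=2$ and $Z_1=1$, and let the later packets arrive independently with probability $\epsilon$.
The lines $\Span(\bv_t)$ perform a simple random walk on the complete graph with $q+1$ vertices.
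Hence $\Delta^\rec_{2,2}=\epsilon(1-\theta)+\mathcal O(\epsilon^2)$, which for small $\epsilon$ is less than $\Delta^\rec_{2,3}=\epsilon(1-\theta+\theta^2)+\mathcal O(\epsilon^2)$.
By Theorem~\ref{thm:main}, no safe systematic recoder for rank $2$ is concave on all the patterns of Theorem~\ref{thm:loss}.

\section{Concluding Remarks} \label{sec:end}

We extended the concavity theorem of adaptive recoding in both of its hypotheses.
Under stationary loss it holds for all shift-invariant recoders, and among safe systematic recoders it singles out the recursive one.
For the uniform recoder, stationarity can be replaced by an exact condition.

The gain of the recursive recoder over the conventional one is less than $1/(q-1)$ per batch, by the bounds in Appendix~\ref{app:gap}, so it matters mainly for small fields.
Our evaluation of its expected rank takes time exponential in $r$, and a polynomial-time method would be useful for large batches.
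For the conventional recoder on a Gilbert-Elliott channel with hidden states, Theorem~\ref{thm:conv} gives only a sufficient condition, and the exact region of concavity remains to be found.

\appendices

\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

For $t\ge r$, write $H_t:=\Span(\bv_{t+2-r},\ldots,\bv_t)$, which is $\{\mathbf 0\}$ when $r=1$.

\emph{Safety.}
In the recursive recoder $c_{t,r}\ne0$, so by induction any $r$ consecutive vectors form a basis.
Hence $H_t$ is a hyperplane and, given the past, $\bv_{t+1}$ is uniform on the $q^r-q^{r-1}$ vectors outside $H_t$.
A subspace of dimension $w$ contains either none or exactly $q^w-q^{w-1}$ of these vectors.
So it contains $\bv_{t+1}$ with conditional probability $0$ or $q^{w-r}$, which is \eqref{eq:safe}.

\emph{Shift invariance.}
Let $\mathbf A$ be the invertible linear map with $\mathbf A\bv_{i+1}=\be_i$ for $1\le i\le r$, and put $\bv'_t:=\mathbf A\bv_{t+1}$.
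The sequence $\{\bv'_t\}$ starts with $\be_1,\ldots,\be_r$ and satisfies \eqref{eq:rec} with $c_{t+1,j}$ in place of $c_{t,j}$.
It therefore has the same law as $\{\bv_t\}$.
As $\mathbf A$ preserves dimensions, $\rho(S+1)=\rho(S)$.

\emph{Equivalence.}
The function $E_r$ depends on the recoder only through the law of the subspaces $\Span(\bv_t)$.
So iii) implies i) by Theorem~\ref{thm:shift}, and i) clearly implies ii).
Now take a safe systematic recoder that satisfies ii).
For $t\ge r$ define
\begin{equation} \label{eq:d}
d(t):=\sum_{j=1}^{t-1}\big(\min\{j,r\}-\rho(\{t-j+1,\ldots,t\})\big).
\end{equation}
Every summand is non-negative, and $d(r)=0$ because the recoder is systematic.
We show that $d$ is bounded and convex.

Let $\mathbf R$ be a uniform random $r\times j$ matrix, and let $Y$ be $\min\{j,r\}$ minus its rank.
Then $Y$ is the dimension of the kernel of $\mathbf R$ or of its transpose, whichever acts on the space of dimension $\min\{j,r\}$.
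Counting nonzero kernel vectors gives
\[
\Ex[Y]\le\Ex[q^Y-1]=(q^{\min\{j,r\}}-1)\,q^{-\max\{j,r\}}\le q^{-|j-r|}.
\]
Apply Lemma~\ref{lem:dom} to the deterministic pattern that receives only the slots $t-j+1,\ldots,t$.
It shows that the $j$-th summand of \eqref{eq:d} is at most $\Ex[Y]$.
Thus $d(t)\le\sum_{n\in\mathbb Z}2^{-|n|}=3$.

Next, fix $t\ge r$ and consider the first $t$ slots of the Markov pattern with parameters $(1-\epsilon,\epsilon)$.
The words $1^t$ and $0^t$ have probability $\frac12(1-\epsilon)^{t-1}$ each, and give ranks $r$ and $0$.
For $1\le j\le t-1$, the words $1^j0^{t-j}$ and $0^{t-j}1^j$ have probability $\frac12\epsilon(1-\epsilon)^{t-2}$ each, and give expected ranks $\min\{j,r\}$ and $\rho(\{t-j+1,\ldots,t\})$.
All other words have total probability $\mathcal O(\epsilon^2)$.
Since $2\sum_{j=1}^{t-1}\min\{j,r\}-(t-1)r=r(t-r)$, we get
\[
E_r(t)=\frac r2+\frac\epsilon2\big(r(t-r)-d(t)\big)+\mathcal O(\epsilon^2)\qquad\text{as }\epsilon\to0.
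\]
For each fixed $t\ge r+1$, insert this into $E_r(t+1)-2E_r(t)+E_r(t-1)\le0$, divide by $\epsilon$ and let $\epsilon\to0$.
The result is $d(t+1)-2d(t)+d(t-1)\ge0$.

A bounded convex sequence on $\{r,r+1,\ldots\}$ is non-increasing, since one positive increment would force linear growth.
As $d(r)=0$ and $d\ge0$, we conclude that $d$ vanishes identically.
The summand $j=r$ of \eqref{eq:d} then shows that $\bv_{t-r+1},\ldots,\bv_t$ is almost surely a basis for every $t>r$.
The same is true for $t=r$.

Finally, fix $t\ge r$ and condition on any value of $(\bv_1,\ldots,\bv_t)$ of positive probability.
Then $H_t$ is a hyperplane and $\bv_{t+1}\notin H_t$ almost surely.
Exactly $q^{r-1}$ lines are not contained in $H_t$, and by \eqref{eq:safe} each contains $\bv_{t+1}$ with probability at most $q^{1-r}$.
These probabilities sum to one, so all of them equal $q^{1-r}$.
The hyperplane $H_t$ is determined by the preceding lines.
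The sequence of lines therefore has the same initial values and the same transition probabilities as under the recursive recoder, which proves iii).

\section{Proof of Lemma~\ref{lem:chain}} \label{app:chain}

With the convention $\bv_{i-r}=\be_i$, the vectors $\bv_{t+1-r},\ldots,\bv_t$ form a basis for every $t\ge0$.
So $J_0=\{1,\ldots,r\}$.
Denote images in $\F^r/W_t$ by a bar.
The vectors $\bar\bv_{t+1-j_1},\ldots,\bar\bv_{t+1-j_d}$ form a basis of this quotient, whence $X_t=r-d$.
Let $V_i$ be the span of the first $i$ of them, and let $m$ be the least index with $\bar\bv_{t+1}\in V_m$.
We condition on the loss pattern and on $\bv_1,\ldots,\bv_t$.

If $r\in J_t$, the images of the latest $r-1$ vectors span $V_{d-1}$.
The coefficient of $\bv_{t+1-r}$ in $\bv_{t+1}$ is nonzero, so $m=d$.
This case includes all $t<r$, for which $\bv_{t+1}=\bv_{t+1-r}=\be_{t+1}$.
If $r\notin J_t$, the images of the latest $r-1$ vectors span the whole quotient.
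By \eqref{eq:rec}, $\bar\bv_{t+1}$ is then uniform, so $\Pr(m\le i)=q^{i-d}$.

For $1\le j<r$, we have $j+1\in J_{t+1}$ exactly when $\bar\bv_{t+1-j}\notin\Span(\bar\bv_{t+2-j},\ldots,\bar\bv_{t+1})$.
This requires $j=j_i$ for some $i$, and it then says that $V_i\not\subseteq V_{i-1}+\Span(\bar\bv_{t+1})$, i.e., that $i\ne m$.
The element $r$, if present in $J_t$, is the one deleted.
Lastly, $1\in J_{t+1}$ exactly when $\bv_{t+1}\notin W_{t+1}$, i.e., when $m\ge1$ and $Z_{t+1}=0$.

\section{Proofs of Lemmas~\ref{lem:D} and \ref{lem:id}} \label{app:lemmas}

\emph{Lemma~\ref{lem:D}.}
In the definition of $\phi(\ell,j+1)$, the first vector is zero with probability $\theta^\ell$.
Otherwise we pass to the quotient by it, where the other vectors are again independent and uniform.
Hence $\phi(\ell,j+1)=\theta^\ell\phi(\ell,j)+(1-\theta^\ell)\phi(\ell-1,j)$, which is \eqref{eq:phi}.
Subtracting \eqref{eq:phi} at $\ell-1$ from \eqref{eq:phi} at $\ell$ gives
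\begin{equation} \label{eq:Drec}
D(\ell,j+1)=\theta^\ell D(\ell,j)+(1-\theta^{\ell-1})D(\ell-1,j)
\end{equation}
for $\ell\ge2$.
For $\ell=1$, \eqref{eq:Drec} is \eqref{eq:phi} itself.
The coefficients are non-negative and $D(\ell,0)=\theta^{\ell-1}(1-\theta)$, so $D\ge0$.

The array $C(\ell,j):=D(\ell,j+1)-\theta D(\ell,j)$ also satisfies \eqref{eq:Drec}, with $C(0,j)=0$.
A direct substitution gives
\[
C(\ell,0)=\theta^{\ell-2}(1-\theta)(1-\theta^2)(1-\theta^{\ell-1})\ge0,\qquad \ell\ge1 .
\]
So $C\ge0$ by induction on $j$.

\emph{Lemma~\ref{lem:id}.}
Condition on the loss pattern and pass to the quotient by the received systematic packets.
This gives
\begin{equation} \label{eq:DeltaC}
\Delta^\con_{r,t}=\Ex[Z_{t+1}\,\phi(r-N_r,\,N_t-N_r)],\qquad t\ge r.
\end{equation}
By stationarity we may replace every $Z_i$ in \eqref{eq:DeltaC} by $Z_{i+1}$.
Doing so at $t$, and using \eqref{eq:DeltaC} as it stands at $t+1$, we obtain
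\begin{align*}
\Delta^\con_{r,t}&=\Ex[Z_{t+2}\,\phi(L-1+Z_1,\,K)],\\
\Delta^\con_{r,t+1}&=\Ex[Z_{t+2}\,\phi(L-1+Z_{r+1},\,K+Z_{r+1})].
\end{align*}
If $L=0$, then $Z_1=Z_{r+1}=1$ and both values of $\phi$ vanish, as does $D(L,K)$.
If $L\ge1$, the first value is $\phi(L-1,K)+Z_1D(L,K)$ by the definition of $D$, and the second is $\phi(L-1,K)+Z_{r+1}\theta^LD(L,K)$ by \eqref{eq:phi}.
Subtracting proves \eqref{eq:id}.

For \eqref{eq:cross}, let $n=r+1-\ell$.
For $i\in\{1,r+1\}$,
\[
\Pr(Z_i=1,\,L=\ell)=\Pr(N_{r+1}\ge n)-\Pr(N_{r+1}-Z_i\ge n).
\]
The sums $N_{r+1}-Z_1$ and $N_{r+1}-Z_{r+1}$ have the same law by stationarity, so the right side does not depend on $i$.

\section{Proof of Theorem~\ref{thm:conv}} \label{app:conv}

Under stationary loss, $\Delta^\con_{r,t}=\Pr(Z_1=1)$ for $t<r$, and $\Delta^\con_{r,r}\le\Pr(Z_1=1)$.
So $E_r^\con$ is concave if and only if \eqref{eq:id} is non-negative for all $t\ge r$.

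\emph{Sufficiency in a).}
Fix $\ell\ge1$ and let $A=\{Z_{r+1}=1,L=\ell\}$ and $A'=\{Z_1=1,L=\ell\}$.
These events have equal probability by \eqref{eq:cross}, and we may assume that it is positive.
The variable $Y_\ell:=D(\ell,K)Z_{t+2}$ is a non-negative function of $Z_{r+2},\ldots,Z_{t+2}$, so $\Ex[Y_\ell\mid A]\le q\,\Ex[Y_\ell\mid A']$.
The contribution of $\{L=\ell\}$ to \eqref{eq:id} is therefore
\[
\Pr(A)\big(\Ex[Y_\ell\mid A']-\theta^\ell\,\Ex[Y_\ell\mid A]\big)\ge0 .
\]

\emph{Part b).}
Put $n=t+1-r\ge1$ and $y_i(\ell,n):=\Ex[Y_\ell\mid Z_{r+1}=i]\ge0$.
By \eqref{eq:cross},
\[
w_\ell:=\Pr(Z_1=1,Z_{r+1}=0,L=\ell)=\Pr(Z_1=0,Z_{r+1}=1,L=\ell).
\]
Let $w'_\ell:=\Pr(Z_1=Z_{r+1}=1,L=\ell)$.
By the Markov property, \eqref{eq:id} equals
\begin{equation} \label{eq:split}
\sum_{\ell\ge1}\Big(w_\ell\big(y_0(\ell,n)-\theta^\ell y_1(\ell,n)\big)+w'_\ell(1-\theta^\ell)\,y_1(\ell,n)\Big).
\end{equation}

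We use formal power series in $s$.
The waiting times for the next reception, from state $0$ and from state $1$, have generating functions
\[
f_0=\frac{bs}{1-(1-b)s},\qquad f_1=as+(1-a)sf_0=\frac{as-(a-b)s^2}{1-(1-b)s}.
\]
The event $\{K=j,\ Z_{t+2}=1\}$ says that the $(j+1)$-th reception after slot $r+1$ comes $n$ slots after that slot.
Hence $\sum_n y_i(\ell,n)s^n=f_i\sum_jD(\ell,j)f_1^j$.
By Lemma~\ref{lem:D}, the series $Q_\ell(x):=(1-\theta x)\sum_jD(\ell,j)x^j$ has non-negative coefficients.
Also $Q_1(x)=1-\theta$, because $D(1,j)=(1-\theta)\theta^j$.
We arrive at
\begin{equation} \label{eq:gf}
\sum_{n\ge1}\big(y_0(\ell,n)-\theta y_1(\ell,n)\big)s^n=G\cdot Q_\ell(f_1),
\qquad G:=\frac{f_0-\theta f_1}{1-\theta f_1}=\sum_{n\ge1}g_ns^n .
\end{equation}

If all $g_n\ge0$, then \eqref{eq:gf} gives $y_0\ge\theta y_1\ge\theta^\ell y_1$, and \eqref{eq:split} is non-negative for every $r$.
Conversely, for $r=1$ the only nonzero weight in \eqref{eq:split} is $w_1=b\Pr(Z_1=0)>0$, and \eqref{eq:split} equals $w_1(1-\theta)g_n$.
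So concavity for all $r$ and concavity for $r=1$ are both equivalent to $g_n\ge0$ for all $n$.

Let $\sigma=b-\theta a$ and $\omega=\theta(a-b)$, and note that $\sigma\le1$.
Then
\[
f_0-\theta f_1=\frac{\sigma s+\omega s^2}{1-(1-b)s},\qquad
G=\frac{\sigma s+\omega s^2}{1-(1-\sigma)s+\omega s^2}.
\]
Thus $g_1=\sigma$, $g_2=\omega+\sigma(1-\sigma)$, and $g_n=(1-\sigma)g_{n-1}-\omega g_{n-2}$ for $n\ge3$.
The conditions $g_1\ge0$ and $g_2\ge0$ are exactly \eqref{eq:region}.
Suppose that they hold.
If $\omega\le0$, the recurrence has non-negative coefficients, so all $g_n\ge0$.
If $\omega>0$, both $f_0-\theta f_1$ and $1/(1-\theta f_1)$ have non-negative coefficients, and so does their product $G$.

\emph{Sharpness in a).}
For $\epsilon<1/(q+1)$, the Markov pattern with parameters $(1-\epsilon,\epsilon)$ violates \eqref{eq:region}.
Its memory ratio is at most $(1-\epsilon)/\epsilon$, which tends to $q$ as $\epsilon\to1/(q+1)$.

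\section{Proof of Theorem~\ref{thm:gap}} \label{app:gap}

Define $\Lambda_{r,t}:=\Ex[Z_{t+1}(1-\theta^{\max\{r-N_t,0\}})]$.
This is a non-negative combination of $\gamma_1(t),\ldots,\gamma_r(t)$, so it is non-increasing in $t$ by \eqref{eq:gamma}.
A received systematic packet always raises the rank.
For the later packets we use \eqref{eq:safe} and $X_t\le\min\{N_t,r\}$.
In both cases $\Delta_{r,t}\ge\Lambda_{r,t}$.
Moreover, for every $T$,
\[
\sum_{t<T}\Lambda_{r,t}=\Ex\Bigg[\sum_{n=0}^{\min\{N_T,r\}-1}(1-\theta^{r-n})\Bigg]\ge\Ex[\min\{N_T,r\}]-\sum_{i=1}^r\theta^i .
\]
As $E_r(T)\le\Ex[\min\{N_T,r\}]$, we obtain
\begin{equation} \label{eq:excess}
\sum_{t\ge0}(\Delta_{r,t}-\Lambda_{r,t})\le\sum_{i=1}^r\theta^i<\frac1{q-1}.
\end{equation}

Let $\{t_r\}$ be the greedy solution, and let $\lambda$ be the smallest slope selected during the run.
Consider the last iteration that selects a slope equal to $\lambda$, say at rank $r^*$.
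At that moment every other rank has current slope at most $\lambda$.
All later iterations select slopes larger than $\lambda$, so they can only select $r^*$.
Consequently, each $r$ with $h_r>0$ has an integer $i\le t_r$ with $\Delta_{r,i}\le\lambda$.
It follows that $\Lambda_{r,j}\le\Lambda_{r,i}\le\lambda$ for all $j\ge\lfloor t_r\rfloor$.

The function $E_r(t)-\lambda t$ is non-decreasing on $[0,t_r]$, since all slopes of $E_r$ there were selected.
For $j\ge\lfloor t_r\rfloor$, its slope on $[j,j+1]$ is at most the non-negative number $\Delta_{r,j}-\Lambda_{r,j}$.
By \eqref{eq:excess},
\[
E_r(t)-\lambda t\le E_r(t_r)-\lambda t_r+\frac1{q-1}\qquad\text{for all }t\ge0.
\]
Multiply by $h_r\alpha_{t|r}$ for a feasible $\alpha$ and sum over $r$ and $t$.
Both solutions spend $t_{\text{avg}}$, so the terms in $\lambda$ cancel, and the upper bound follows.

For the lower bound, let exactly every $n$-th packet be received, where $n\ge2$ and the phase is uniform.
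This pattern is stationary.
Take $h_1=1-\eta$ and $h_2=\eta$ with $0<\eta<1$.
If packet $n+1$ is received then so is packet $1$, whence $\Delta^\con_{1,n}=0$.
At most one of the first two packets is received and $\phi(\ell,j)>0$ for $\ell\ge1$, so \eqref{eq:DeltaC} gives $\Delta^\con_{2,t}>0$ for $t\ge2$.
The same is clear for $t<2$.
The greedy solution therefore has $t_1\le n$.
Since $E^\con_1(n)=1-\theta(1-1/n)$, its value is at most
\[
1+\eta-\theta(1-\eta)(1-1/n).
\]
Sending $t_{\text{avg}}$ packets for every batch is feasible when $t_{\text{avg}}$ is an integer, and the value of this solution tends to $1+\eta$ as $t_{\text{avg}}\to\infty$.
Choosing $\eta$ small, $n$ large and then $t_{\text{avg}}$ large completes the proof.

\section{Proof of Corollary~\ref{cor:ge}} \label{app:ge}

Write $p_t=\Pr(Z_t=1)$.
By \eqref{eq:philow}, $\Delta^\uni_{r,t}\to p_{t+1}$ as $r\to\infty$, which proves necessity.
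Now let $p_t$ be non-increasing.
We verify the condition of Theorem~\ref{thm:loss}, which is preserved under mixtures of loss patterns.
For independent loss it holds because $\gamma_k(t)=p_{t+1}\Pr(N_t<k)$.

For a Gilbert-Elliott pattern with transition matrix $P$, let $\mu=1-P_{\mathsf{GB}}-P_{\mathsf{BG}}$.
If $\mu=1$ or $p_{\mathsf G}=p_{\mathsf B}$, the pattern is stationary and \eqref{eq:gamma} applies.
Otherwise, name the states so that $p_{\mathsf G}>p_{\mathsf B}$.
Let $\pi$ be the stationary distribution, $\nu$ the initial distribution, and $\bar p\le p_{\mathsf G}$ the stationary reception probability.
Then
\[
p_t=\bar p+(\nu_{\mathsf G}-\pi_{\mathsf G})(p_{\mathsf G}-p_{\mathsf B})\,\mu^{t-1}.
\]
The inequalities $p_1\ge p_2\ge p_3$ leave two cases: either $\nu=\pi$, or $\nu_{\mathsf G}>\pi_{\mathsf G}$ and $\mu\ge0$.
The first case is stationary.
In the second, $\nu$ is a mixture of $\pi$ and the point mass at $\mathsf G$, so we may assume that the chain starts at $\mathsf G$.

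As $0\le\mu<1$, a step of the chain can be realized by keeping the state with probability $\mu$ and otherwise drawing a fresh state from $\pi$.
Condition on the number $\tau\ge1$ of slots before the first fresh draw.
The pattern then consists of $\tau$ independent slots with reception probability $p_{\mathsf G}$, followed by an independent stationary pattern.
Let $\tilde\gamma_k$ be the functions of that stationary pattern, with $\tilde\gamma_k=0$ for $k\le0$.
Under the conditioning,
\[
\gamma_k(t)=\begin{cases}
p_{\mathsf G}\Pr(N_t<k)&\text{if }t<\tau,\\
\Ex[\tilde\gamma_{k-N_\tau}(t-\tau)]&\text{if }t\ge\tau.
\end{cases}
\]
Both pieces are non-increasing, the second by \eqref{eq:gamma}.
At the junction,
\[
\gamma_k(\tau)=\bar p\Pr(N_\tau<k)\le p_{\mathsf G}\Pr(N_{\tau-1}<k)=\gamma_k(\tau-1).
\]
Averaging over $\tau$ finishes the proof.

\end{document}
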